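\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lib}{\mathcal{L}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\Z}{\mathbb{Z}}

\title{RankCacher: Mobility-Aware Content Caching with Unknown Cache Capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MobiCacher algorithm of Guan et al.\ gives each small-cell base station a ranked list of contents, from which the station caches as long a prefix as it can hold. The lists do not depend on the cache capacities. They are therefore within a factor $F$ of optimal for all capacity vectors at once, where $F$ bounds the number of stations that a user senses at a time. We ask how good such lists can be when trajectories and preferences are known. If every cache holds at least one content, and capacities differ by a factor of at most $\kappa$, the best worst-case ratio over arbitrary coverage patterns is $\Theta(\sqrt{\min\{F,\kappa\}})$. A polynomial-time randomized algorithm, {\em RankCacher}, attains this order without knowing $\kappa$. With probability at least $1-1/e$, its output works for all positive capacity vectors simultaneously. If caches may be switched off, the best ratio lies between $F/2$ and $F$, so one guaranteed slot per station changes its order. For cells that are equal discs, at most $F$ of which share any point, the best ratio is $\Theta(\sqrt F)$ even when caches may be switched off.
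\end{abstract}

\section{Introduction}

Caches at small-cell base stations (small-BSs) keep repeated requests off the backhaul. What a cache should hold depends on which mobile users (MUs) pass through its cell and on what they like. Guan, Xiao, Feng, Shen and Cimini \cite{guan} formulated this placement problem for known trajectories and individual preferences. Their algorithm, MobiCacher, has approximation ratio $F$ when no MU senses more than $F$ small-BSs at a time.

General methods for submodular maximization give a constant ratio for the same problem. MobiCacher, however, has a property that those methods lack. Each small-BS {\em ranks} the library, and its capacity only decides where the ranking is cut. If storage is lent to another service, the small-BS drops contents from the end of its list. If storage is added, it reads further down. No other cache changes, and the guarantee continues to hold.

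This paper asks what that property costs. A planner who knows all trajectories and preferences must give one list to each small-BS. The capacities are chosen afterwards, possibly by an adversary who has seen the lists. How close can the prefixes be to the best placement for those capacities?

\begin{table}[b]
\centering
\caption{Best worst-case ratio of ranked lists\label{tab:results}}
\begin{tabular}{l l c}
Capacities & Coverage & Ratio\\\hline
positive, spread $\le\kappa$ & arbitrary & $\Theta(\sqrt{\min\{F,\kappa\}})$\\
positive & arbitrary & $\Theta(\sqrt F)$\\
zero allowed & arbitrary & between $F/2$ and $F$\\
zero allowed & equal discs, depth $\le F$ & $\Theta(\sqrt F)$
\end{tabular}
\end{table}

Table~\ref{tab:results} gives the answer. There, the {\em spread} is the ratio of the largest capacity to the smallest, and the {\em depth} is the largest number of discs containing a point of the plane. If capacities may be zero, MobiCacher is within a factor of two of the best possible guarantee. If each small-BS keeps a single slot, the best ratio falls to the order of $\sqrt F$, however large and uneven the capacities are. The reason is that the utility of the first slots pays for the adversary's freedom to choose among exponentially many capacity vectors. The matching lower bound holds even when all caches are arbitrarily large.

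Sec.~\ref{sec:related} discusses earlier work, and Sec.~\ref{sec:motivation} shows by example why ranking is difficult. Sec.~\ref{sec:problem} defines the problem. Sec.~\ref{sec:solution} presents and analyzes RankCacher. Sec.~\ref{sec:limits} proves the lower bounds and treats discs, and Sec.~\ref{sec:summary} lists what remains open.

\section{Related Work\label{sec:related}}

Placement in overlapping cells was studied by Shanmugam et al.\ \cite{femto} as monotone submodular maximization over a partition matroid. The mobility-aware problem of \cite{guan} has the same form. The locally greedy algorithm of Fisher, Nemhauser and Wolsey \cite{fnw} thus has ratio 2, and the algorithm of Calinescu et al.\ \cite{ccpv} has ratio $e/(e-1)$. These guarantees are for one given capacity vector. Planning for the smallest capacity loses a further factor of up to $\kappa$. To our knowledge, this observation and the ratio $F$ of \cite{guan} were the best bounds available for our problem.

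Policies whose cached sets are nested in the capacity go back to the stack algorithms of Mattson et al.\ \cite{mattson}. For monotone submodular objectives, the greedy order has ratio $e/(e-1)$ for every cardinality bound \cite{nwf}. Unknown budgets have also been studied for knapsacks \cite{disser,kawase} and for more general objectives \cite{bernstein}. Those works concern one unknown budget, whereas each small-BS here has its own. Universal set cover \cite{jia} is closer in spirit, since an assignment is fixed before an adversary selects the active elements. It is a minimization problem without capacities.

We use several known ideas. The greedy half of RankCacher repeats the rule of \cite{fnw}. Random placement was used to diversify overlapping caches by B{\l}aszczyszyn and Giovanidis \cite{bg}, who optimize the expected hit probability at a given capacity. Our uniform estimate uses an exponential potential with a varying temperature, a standard device in online learning \cite{cbl}. Our main lower bound resembles the matching contractors of Assadi et al.\ \cite{assadi}, in which the few useful edges of a graph depend on which vertices turn out to matter. The proofs below use none of these results as a black box.

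\section{Motivation\label{sec:motivation}}

Take two small-BSs and one time slot, in which MU$_1$ senses both small-BSs and MU$_2$ senses only BS$_1$. Table~\ref{tab:example} shows the cost saved when an MU finds an object in a cache that it senses.

\begin{table}[h]
\centering
\caption{Costs saved in the example\label{tab:example}}
\begin{tabular}{c|ccc}
 & O$_1$ & O$_2$ & O$_3$\\\hline
MU$_1$ & 8 & 7 & 0\\
MU$_2$ & 0 & 0 & 4
\end{tabular}
\end{table}

With capacities $(1,1)$, the optimum divides O$_1$ and O$_2$ between the caches and saves 15. With capacities $(1,2)$, it puts both at BS$_2$, puts O$_3$ at BS$_1$, and saves 19. If the list of BS$_1$ starts with O$_3$, at most 12 is saved in the first case. Otherwise, at most 15 is saved in the second. Thus the right first entry for BS$_1$ depends on the capacity of its neighbor.

Two natural rules fail for opposite reasons. MobiCacher ignores the neighbors. If one MU senses $F$ caches of size one and values $F$ objects almost equally, all the caches store its favorite, and a factor of almost $F$ is lost.

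The other rule lets the small-BSs take turns, each appending the object that adds most to everything listed so far. This relies on entries that a neighbor may have no room for. Consider one hub and $d$ leaf small-BSs. For each leaf, one MU senses that leaf and the hub, and wants $d$ objects of its own, each of value 1. A further MU senses only the hub and wants $d^2$ objects of negligible value. After $d$ rounds, all valuable objects have been listed somewhere, and the hub lists the negligible ones. With capacity $d^2$ at the hub and 1 at each leaf, the lists serve at most $2d$ of the valuable objects. The optimum serves all $d^2$. This happens although $F=2$.

\section{Capacity-Oblivious Content Caching Problem\label{sec:problem}}

\subsection{Assumptions}

We keep the model of \cite{guan}, except for the knowledge of capacities.
\begin{itemize}
\item Contents have equal sizes and are cached whole.
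\item Preferences and trajectories over a finite set of time slots are known.
\item In each slot, an MU senses a set of at most $F$ small-BSs. These sets are arbitrary, except in Sec.~\ref{sec:discs}.
\item Capacities are integers. They are chosen after the lists, and the utility of each choice is evaluated over all time slots.
\end{itemize}
We assume $F\ge2$, since MobiCacher is optimal when $F=1$.

\subsection{Problem Formulation}

Let $\Lib$ be the library, and let $\mathcal F_i^\tau$ be the set of small-BSs that MU $i$ senses in slot $\tau$. A {\em request} is a triple $(i,\tau,l)$ with $l\in\Lib$. Its weight is the normalized cost $c_{i,l}\ge0$, and $\mu(Y)$ denotes the total weight of a set $Y$ of requests. Caching $l$ at small-BS $f$ serves the requests
\[
E_{f,l}=\{(i,\tau,l): f\in\mathcal F_i^\tau\}.
\]
Each request lies in at most $F$ of these sets, and the sets belonging to one small-BS are disjoint. The {\em caching utility} of a placement $\{\Lib_f\}$ is $\mu(\bigcup_f\bigcup_{l\in\Lib_f}E_{f,l})$.

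For a capacity vector $\bC=(C_f)$, let $\U^*(\bC)$ be the largest utility subject to $|\Lib_f|\le C_f$, and let $\{\Lib_f^*\}$ attain it. We call $\bC$ {\em positive} if all $C_f\ge1$. Its spread is then $\kappa(\bC)=\max_f C_f/\min_f C_f$.

A {\em ranking} assigns an ordering of $\Lib$ to each small-BS. Its utility $\U(\bC)$ is obtained by caching the first $C_f$ entries at each $f$, or the entire library if $C_f>|\Lib|$. Its {\em ratio} on a family of capacity vectors is the least $\rho$ such that $\U^*(\bC)\le\rho\,\U(\bC)$ throughout the family. MobiCacher is the ranking by decreasing $\mu(E_{f,l})$. By the theorem of \cite{guan}, its ratio on all capacity vectors is at most $F$.

All our upper bounds start from the fact that, for any set $Y$ of requests,
\begin{equation}
\U^*(\bC)\le\mu(Y)+\sum_f\sum_{l\in\Lib_f^*}\mu(E_{f,l}\setminus Y).
\label{eq:basic}
\end{equation}
We omit the argument $\bC$ when it is fixed.

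\section{Approximate Solution\label{sec:solution}}

\subsection{RankCacher}

RankCacher interleaves a greedy sequence and a sampled sequence, as shown in Algorithm~\ref{algo}. A {\em dummy} is a content with no requests. The last step can only move real contents forward, so we may analyze the lists as they stand before that step. The running time is polynomial in the size of the instance.

\begin{algorithm}[t]
\caption{RankCacher\label{algo}}
\begin{algorithmic}[1]
\STATE Set $n=\lceil\sqrt F\rceil$. Pad $\Lib$ with dummies until $n^2$ divides $|\Lib|$. Set $G=\emptyset$.
\FOR{$j=1,\dots,|\Lib|$}
\FOR{each small-BS $f$}
\STATE Let $g_{f,j}$ be a content $l$ maximizing $\mu(E_{f,l}\setminus G)$, and let $\sigma_{f,j}$ be the maximum.
\STATE $G\leftarrow G\cup E_{f,g_{f,j}}$
\ENDFOR
\STATE $G_j\leftarrow G$
\ENDFOR
\FOR{each small-BS $f$}
\STATE Sort $\Lib$ by nonincreasing $w_{f,l}=\mu(E_{f,l}\setminus G_1)$, and cut it into consecutive {\em blocks} of $n$ contents.
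\STATE For each $j$, draw $s_{f,j}$ uniformly from block $j$, independently of all other draws.
\STATE Form the list $g_{f,1},s_{f,1},g_{f,2},s_{f,2},\dots$, using dummies when either sequence runs out.
\ENDFOR
\STATE In each list, delete dummies and later repetitions, and append any missing contents.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
On every instance, RankCacher has the following guarantees.
\begin{enumerate}
\item[(a)] For every outcome of the draws and every positive $\bC$,
\[
\U^*(\bC)\le\bigl(3\sqrt{\kappa(\bC)}+2\bigr)\,\U(\bC).
\]
\item[(b)] Let $\lambda\ge1$. With probability at least $1-e^{-\lambda}$, all positive $\bC$ simultaneously satisfy
\[
\U^*(\bC)\le\lambda\bigl(5\lceil\sqrt F\rceil+19\bigr)\,\U(\bC).
\]
\end{enumerate}
\end{theorem}

In particular, every instance has one fixed ranking that satisfies both inequalities with $\lambda=1$.

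No positive gain remains after $|\Lib|$ greedy rounds, so we put $\sigma_{f,j}=0$ and $G_j=G_{|\Lib|}$ for larger $j$. Because $G$ only grows,
\begin{equation}
\sigma_{f,1}\ge\sigma_{f,2}\ge\cdots,\qquad
\mu(E_{f,l}\setminus G_j)\le\sigma_{f,j}.
\label{eq:greedy}
\end{equation}
The sets newly covered in different greedy steps are disjoint, and $\mu(G_k)=\sum_f\sum_{j\le k}\sigma_{f,j}$.

\subsection{The Bound in Terms of the Spread}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Small-BS $f$ caches its first $b_f=\lceil C_f/2\rceil$ greedy entries. Put $b=\min_f b_f$ and $S_f=\sum_{j\le b_f}\sigma_{f,j}$. Disjointness of the greedy gains gives
\[
\U\ge\sum_f S_f\ge\mu(G_b).
\]
We compare the optimum with the intermediate round $k=\lceil b\sqrt{2\kappa}\rceil$, where $\kappa=\kappa(\bC)$. By \eqref{eq:greedy},
\[
\mu(G_k)\le\frac kb\,\mu(G_b)\le(\sqrt{2\kappa}+1)\,\U.
\]
Also, $\sigma_{f,k}\le S_f/\min\{k,b_f\}$. Since $C_f\le2\kappa b$ and $C_f\le2b_f$, we obtain
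\[
C_f\,\sigma_{f,k}\le\max\{\sqrt{2\kappa},2\}\,S_f.
\]
Taking $Y=G_k$ in \eqref{eq:basic} now yields
\[
\U^*\le\bigl(\sqrt{2\kappa}+1+\max\{\sqrt{2\kappa},2\}\bigr)\U
\le(3\sqrt\kappa+2)\,\U.\qedhere
\]
\end{proof}

\subsection{The Bound in Terms of the Overlap}

For one fixed capacity vector, the samples collect in expectation at least a $1/n$ share of the demand that their blocks leave unserved. We need a comparable statement for all vectors at once. The weights may differ by arbitrary factors between small-BSs, and the error must not grow with the size of the network.

Divide the blocks of each small-BS into consecutive {\em groups} of $n$ blocks. A group has $n^2$ contents and supplies $n$ samples. For a group $B$ of small-BS $f$, let $\omega(B)=\max_{l\in B}w_{f,l}$.

A {\em configuration} $A$ consists of an initial segment, possibly empty, of the groups of each small-BS. A group is {\em open} in $A$ if it is the first group of its small-BS or its predecessor belongs to $A$. Let $Y_A$ consist of $G_1$ and the requests served by the samples of the groups in $A$. Define
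\[
R_A=\sum_{(f,l)\in A}\mu(E_{f,l}\setminus Y_A),
\]
where $(f,l)\in A$ means that $l$ lies in a group of $f$ that belongs to $A$. Write $\beta=1-1/e$.

\begin{lemma}\label{lem:uniform}
With probability at least $1-e^{-\lambda}$, every configuration $A$ satisfies
\begin{equation}
\begin{split}
\frac\beta n R_A\le{}&\mu(Y_A\setminus G_1)+\lambda\,\mu(G_1)\\
&+\ln2\sum_{B\text{ open in }A}\omega(B).
\end{split}
\label{eq:uniform}
\end{equation}
\end{lemma}

\begin{proof}
Groups with $\omega(B)=0$ come last at their small-BS and affect no term of \eqref{eq:uniform}, so we discard them. If none remain, the claim is trivial. Number the remaining groups $B_1,\dots,B_N$ by nonincreasing $\omega_t=\omega(B_t)$, preserving the order within each small-BS. Put $\omega_0=\mu(G_1)$. By \eqref{eq:greedy}, $\omega_0\ge\omega_1$.

Let $\mathcal A_t$ be the set of configurations contained in $\{B_1,\dots,B_t\}$. Let $\mathbb E_t$ denote expectation conditioned on all the samples of $B_1,\dots,B_t$.

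{\em One group.} Suppose that $B_t$ is open in $A\in\mathcal A_{t-1}$. Starting from $Y_A$, add the $n$ samples of $B_t$ one at a time. Let $z_k$ be the weight newly served by the $k$th sample, and let $\bar z_k$ be its conditional mean given all earlier samples. Then $0\le z_k\le\omega_t$. Since $e^{-x}\le1-\beta x$ on $[0,1]$, the conditional mean of $e^{-z_k/\omega_t}$ is at most $e^{-\beta\bar z_k/\omega_t}$. Iterating over $k$, we see that $X_t(A)=\sum_{k=1}^n(\beta\bar z_k-z_k)$ satisfies
\begin{equation}
\mathbb E_{t-1}\,e^{X_t(A)/\omega_t}\le1.
\label{eq:mgf}
\end{equation}

{\em Scores.} Put $Q_0(\emptyset)=0$, and let $A\in\mathcal A_{t-1}$. If $B_t$ is not open in $A$, put $Q_t(A)=Q_{t-1}(A)$. If it is open, put
\begin{align*}
Q_t(A)&=Q_{t-1}(A)-\omega_t\ln2,\\
Q_t(A\cup\{B_t\})&=Q_{t-1}(A)-\omega_t\ln2+X_t(A).
\end{align*}
This defines $Q_t$ exactly once on each member of $\mathcal A_t$.

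Along the steps that produce a given $A\in\mathcal A_N$, the gains $z_k$ sum to $\mu(Y_A\setminus G_1)$. The set served before each sample is contained in $Y_A$. Hence each $\bar z_k$ is at least $1/n$ times the sum of $\mu(E_{f,l}\setminus Y_A)$ over its block. Finally, whether $B_t$ is open depends only on the earlier groups. Therefore
\begin{equation}
\begin{split}
Q_N(A)\ge{}&\frac\beta nR_A-\mu(Y_A\setminus G_1)\\
&-\ln2\sum_{B\text{ open in }A}\omega(B).
\end{split}
\label{eq:score}
\end{equation}

{\em Potential.} Define
\[
\Phi_t=\omega_t\ln\sum_{A\in\mathcal A_t}e^{Q_t(A)/\omega_t}.
\]
Then $\Phi_0=0$, and $Q_N(A)\le\Phi_N$ for every $A$. When a configuration has two extensions, the penalty $\omega_t\ln2$ halves the term of each. Thus \eqref{eq:mgf} gives
\[
\mathbb E_{t-1}\,e^{\Phi_t/\omega_t}
\le\sum_{A\in\mathcal A_{t-1}}e^{Q_{t-1}(A)/\omega_t}
\le e^{\Phi_{t-1}/\omega_t}.
\]
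The second inequality is $\sum a^p\le(\sum a)^p$ for nonnegative numbers, with $p=\omega_{t-1}/\omega_t\ge1$. Since $\omega_t/\omega_0\le1$, Jensen's inequality gives
\[
\mathbb E_{t-1}\,e^{\Phi_t/\omega_0}\le e^{\Phi_{t-1}/\omega_0}.
\]
Hence $\mathbb E\,e^{\Phi_N/\omega_0}\le1$. By Markov's inequality, $\Phi_N\le\lambda\omega_0$ with probability at least $1-e^{-\lambda}$. On this event, \eqref{eq:score} implies \eqref{eq:uniform} for every $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Assume the event of Lemma~\ref{lem:uniform}, and fix any positive $\bC$. Let $A$ contain the first
\[
a_f=\min\{\lfloor C_f/(2n)\rfloor,\ |\Lib|/n^2\}
\]
groups of each $f$. All the samples of these groups are cached. So is every $g_{f,1}$, because $C_f\ge1$. Writing $u_1=\mu(G_1)$, $u_2=\mu(Y_A\setminus G_1)$ and $R=R_A$, we therefore have
\begin{equation}
u_1+u_2\le\U.
\label{eq:paid}
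\end{equation}
This is the only use of positivity.

Let $W_f$ be the sum of $w_{f,l}$ over the first $a_f$ groups of $f$, and let $W=\sum_fW_f$. Each request of $Y_A\setminus G_1$ is counted at most $F$ times in $W$, and the requests outside $Y_A$ contribute exactly $R$. Hence
\begin{equation}
W\le n^2u_2+R.
\label{eq:W}
\end{equation}

The first group of $f$ has $\omega(B)\le\sigma_{f,1}$. For a later group, $\omega(B)$ is at most the average of $w_{f,l}$ over the preceding group. Thus
\[
\sum_{B\text{ open in }A}\omega(B)\le u_1+\frac W{n^2}\le u_1+u_2+\frac R{n^2}.
\]
Substituting in \eqref{eq:uniform} and using \eqref{eq:paid}, we get
\[
\frac\beta nR\le(\lambda+\ln2)\,\U+\frac{\ln2}{n^2}R.
\]
Now $n\ge2$, $\beta>0.632$, $\ln2<0.694$ and $\lambda+\ln2\le1.7\lambda$. It follows that
\begin{equation}
R\le\frac{1.7\,n^2}{0.632\,n-0.694}\,\lambda\,\U.
\label{eq:R}
\end{equation}

Apply \eqref{eq:basic} with $Y=Y_A$. The optimal pairs $(f,l)\in A$ contribute at most $R$ to the double sum. If $\Lib_f^*$ has contents outside the first $a_f$ groups, then $a_f=\lfloor C_f/(2n)\rfloor$, so there are fewer than $2n+2na_f$ of them. Each has $w_{f,l}\le\sigma_{f,1}$. If $a_f\ge1$, each also has $w_{f,l}\le W_f/(n^2a_f)$. Together they contribute at most $2n\sigma_{f,1}+2W_f/n$. By \eqref{eq:paid} and \eqref{eq:W},
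\begin{align*}
\U^*&\le\U+R+2nu_1+2W/n\\
&\le(2n+1)\,\U+\frac{n+2}{n}\,R.
\end{align*}
For $n\ge2$,
\[
1.7\,n(n+2)\le(3n+18)(0.632\,n-0.694),
\]
since the difference, $0.196n^2+5.894n-12.492$, is increasing and is positive at $n=2$. With \eqref{eq:R}, this gives $\U^*\le\lambda(5n+19)\,\U$.
\end{proof}

\section{Performance Limits\label{sec:limits}}

The lower bounds in this section apply to all rankings, however much computation is spent on them.

\subsection{Positive Capacities}

\begin{theorem}\label{thm:lower}
For all integers $n\ge2$ and $C\ge1$, there is an instance with $F=n^2$ and the following property. For every ranking, some capacity vector with entries in $\{C,n^2C\}$ allows all the demand to be served, while the ranking serves at most a fraction $3/n$ of it.
\end{theorem}

\begin{proof}
Index the coordinates of $\Z_n^n$ by $\Z_n$. The MUs are the elements $i\in\Z_n$, the time slots are the vectors $y\in\Z_n^n$, and the small-BSs are the pairs $(x,s)\in\Z_n^n\times\Z_n$. In slot $y$, MU $i$ senses $(x,s)$ exactly when $x$ and $y$ agree outside coordinate $i+s$. It thus senses $n^2$ small-BSs.

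The library consists of $n$ disjoint bundles of $K=n^2C$ contents. MU $i$ has cost 1 for the contents of bundle $i$ and cost 0 for the others. The total demand is $M=n^{n+1}K$. Each MU senses each small-BS in exactly $n$ slots, so every $E_{f,l}$ has weight $n$.

For $h,a\in\Z_n$, let $\bC^{h,a}$ give capacity $K$ to the small-BSs with $x_h=a$, which we call {\em large}, and capacity $C$ to the others.

All the demand can be served by letting each large $(x,s)$ cache bundle $h-s$. Indeed, given $i$ and $y$, put $s=h-i$ and obtain $x$ from $y$ by setting coordinate $h$ to $a$. Then $(x,s)$ is large, holds bundle $i$, and is sensed by MU $i$ in slot $y$.

Now fix a ranking. Let $k_f(i)$ count the contents of bundle $i$ among the first $K$ entries of $f$, so that $\sum_ik_f(i)=K$. Under $\bC^{h,a}$, every served request falls into at least one of three classes.
\begin{itemize}
\item Requests served by a cache of capacity $C$. Their weight is at most $n^{n+1}\cdot C\cdot n=M/n$.
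\item Requests in slots with $y_h=a$. Their weight is at most $M/n$.
\item Requests in slots with $y_h\ne a$ that are served by a large $(x,s)$. Here $x_h\ne y_h$, which forces $i=h-s$. Their weight is at most
\[
D_{h,a}=n\sum_{(x,s):\,x_h=a}k_{(x,s)}(h-s).
\]
\end{itemize}
For each $h$, every small-BS is large for exactly one $a$. Hence
\[
\sum_{h,a}D_{h,a}=n\cdot n^{n+1}K=nM.
\]
The average of $\U(\bC^{h,a})$ over the $n^2$ pairs $(h,a)$ is therefore at most $3M/n$.
\end{proof}

Taking $n=\lfloor\sqrt{\min\{F,\kappa\}}\rfloor$ shows that Theorem~\ref{thm:main} is tight up to a constant factor. The proof averages over a fixed family of vectors. It therefore also bounds the expected utility of a random ranking when the adversary cannot see the draws.

\subsection{Caches That May Be Switched Off}

\begin{theorem}\label{thm:zero}
For every $F\ge2$, there is an instance on which every ranking has ratio at least $\lceil F/2\rceil$ on the capacity vectors with entries in $\{0,1\}$.
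\end{theorem}

\begin{proof}
Take one time slot and $F+1$ MUs, each wanting one content of its own at cost 1. For each pair of MUs, create one small-BS sensed by exactly that pair. Every MU senses $F$ small-BSs.

If some list starts with a content that neither of its two MUs wants, switch on only that cache. Then $\U=0$ and $\U^*=1$. Otherwise, since there are $F(F+1)/2$ lists, some MU senses $d\ge\lceil F/2\rceil$ small-BSs whose lists start with its content. Switch on exactly these caches. The ranking serves one request. If each of them instead caches the content of its other MU, then $d$ requests are served.
\end{proof}

Thus positivity cannot be dropped from Theorem~\ref{thm:main}(b), and without it the guarantee of MobiCacher is optimal within a factor of two.

\subsection{Disc-Shaped Cells\label{sec:discs}}

Geometry can take the place of the guaranteed slot. In this subsection, cells are closed discs of equal radius in the plane, and an MU senses exactly the discs that contain its position.

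\begin{theorem}\label{thm:disc}
If every point of the plane lies in at most $F$ cells, a deterministic polynomial-time algorithm finds a ranking of ratio at most $9(1+4\sqrt{2F})$ on all nonnegative capacity vectors. On some such instances, every ranking has ratio at least $\lfloor\sqrt F\rfloor$ on these vectors.
\end{theorem}

We first handle a network with few small-BSs.

\begin{lemma}\label{lem:small}
For any instance with $m$ small-BSs, a deterministic polynomial-time algorithm finds a ranking of ratio at most $1+4\sqrt{2m}$ on all nonnegative capacity vectors.
\end{lemma}

\begin{proof}
Put $r=\sqrt{2m}$. For bookkeeping, regard each request as an interval whose length is its weight, so that part of a request can be {\em claimed}.

Each small-BS builds its list one move at a time. Before move $j$ of $f$, let $v_{f,j}$ be the largest $\mu(E_{f,l})$ among the contents that $f$ has not listed. The {\em clock} of this move is $v_{f,1}+\dots+v_{f,j}$. We always execute a pending move with the smallest clock, so the executed clocks are nondecreasing. There are two kinds of move.
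\begin{itemize}
\item If some unlisted $l$ has unclaimed weight at least $v_{f,j}/r$ in $E_{f,l}$, append $l$ and claim exactly that much of it. This is a {\em claiming} move.
\item Otherwise, append an unlisted content of weight $v_{f,j}$. This is a {\em plain} move.
\end{itemize}

Fix $\bC$, where we may assume $C_f\le|\Lib|$. Among the first $C_f$ moves of $f$, let $P_f$ and $N_f$ be the sums of $v_{f,j}$ over the claiming and the plain moves, respectively. The claims are disjoint, as are the sets $E_{f,l}$ of one small-BS. Hence
\[
\sum_fP_f\le r\,\U,\qquad N_f\le\U\quad\text{for every }f.
\]
Let $Y$ consist of the requests served by the ranking, together with all claims made at clocks at most $2\U$, whether or not their contents are cached. Each small-BS claims at most $2\U/r$ by then, so
\[
\mu(Y)\le\U+2m\,\U/r.
\]

We bound the term of $f$ in \eqref{eq:basic}. The values $v_{f,j}$ are nonincreasing in $j$, and $v_{f,j}$ is at least the $j$th largest of the weights $\mu(E_{f,l})$. The term is therefore at most $P_f+N_f$. If $N_f\le P_f$, it is at most $2P_f$.

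Suppose that $N_f>P_f$. Then the first $C_f$ clocks of $f$ are at most $2\U$. Let $j\le C_f$ be its last plain move in this range. All claims made before that move lie in $Y$. A content cached by $f$ contributes nothing to the term. Any other content $l$ was unlisted at each of the first $C_f$ moves, so
\[
\mu(E_{f,l}\setminus Y)\le
\begin{cases}
v_{f,k}/r,&1\le k\le j,\\
v_{f,k},&j<k\le C_f.
\end{cases}
\]
The first case holds because move $j$ was plain and $v_{f,j}\le v_{f,k}$. Assigning the contents of $\Lib_f^*$ to distinct indices $k$ bounds the term by $2\U/r+P_f$.

In both cases the term is at most $2\U/r+2P_f$. Summing over $f$ gives
\[
\U^*\le(1+4m/r+2r)\,\U=(1+4\sqrt{2m})\,\U.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:disc}]
Scale the radius to 1, and tile the plane with half-open unit squares. The discs centered in one square all contain its midpoint, so there are at most $F$ of them. Apply Lemma~\ref{lem:small} separately to the small-BSs of each square $q$, keeping all the requests. Let $\U_q$ and $\U_q^*$ be the utilities of the ranking and of the optimum for that subnetwork.

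An MU at a given position senses small-BSs from at most nine squares. Hence $\sum_q\U_q\le9\U$, and
\[
\U^*\le\sum_q\U_q^*\le9(1+4\sqrt{2F})\,\U.
\]

For the lower bound, place one MU at a point common to $F$ discs. Let the library have $d=\lfloor\sqrt F\rfloor$ contents, each of cost 1. At least $d$ lists have the same first entry. Give these small-BSs capacity 1 and the others capacity 0. The ranking serves one content, and the optimum serves all $d$.
\end{proof}

\section{Summary and Future Work\label{sec:summary}}

We determined, up to constant factors, the worst-case cost of ranking contents before the cache capacities are known. For arbitrary coverage patterns, it is $\Theta(\sqrt{\min\{F,\kappa\}})$ when capacities are positive with spread at most $\kappa$, and $\Theta(F)$ when they may be zero. For equal discs of depth at most $F$, it is $\Theta(\sqrt F)$ when they may be zero.

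The constants are not optimized. For example, the bound $5\lceil\sqrt F\rceil+19$ is below $F$ only for $F\ge60$, and we have not evaluated the algorithms on traces. Two theoretical questions remain. First, we do not know how to find the ranking of Theorem~\ref{thm:main}(b) deterministically in polynomial time. Second, the instance of Theorem~\ref{thm:lower} is not geometric, so a smaller ratio may be possible when the cells are discs and the capacities are also positive.

\end{document}
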